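# The Cost of Independent Outliers in High-Dimensional Estimation of Multivariate Shape

Claude

*Autonomous unpublished manuscript*

The shape of an elliptical distribution in dimension $p$ is to be estimated from $n$ points, of which $h$ are good and the rest are arbitrary but independent of the good ones. Error is measured by the logarithm of the likelihood ratio measure of nonsphericity. Suppose that $p=O(n)$ and $h\ge(\frac12+\eta)n$. We show that any estimator for clean samples of size $(1-\eta)h$ whose condition number relative to the true shape is bounded can be made robust, at the price of a factor $1+\eta$ and an additive constant in its error. For affine equivariant estimators, a fixed normal scale mixture, $h\ge(1+\eta)p$, and $n=o(p^2)$, the minimax median error is asymptotic to $p+(h-p)\log(1-p/h)$, which is the error attainable when the outliers are known. Point masses are asymptotically least favorable, and one weighted covariance matrix attains this value for both normal and Cauchy data without knowledge of $h$. The results extend to a minority of good points if a short list of estimates is allowed. The estimators are randomized and require exponential time. We also find, up to a term bounded in $p$, the minimax bias of the Stahel–Donoho estimator at the normal model with known center.

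KEY WORDS: Affine equivariance; Contamination; Minimax risk; Multivariate scatter; Oracle inequality.

## 1. INTRODUCTION

The estimator of Stahel (1981) and Donoho (1982), like most robust estimators of scatter, is a weighted covariance matrix

$$\mathbf V=\frac{\sum_i w_i(\mathbf x_i-\mathbf t)(\mathbf x_i-\mathbf t)'}{\sum_i w_i},\qquad \mathbf t=\frac{\sum_i w_i\mathbf x_i}{\sum_i w_i}.\tag{1}$$

Maronna and Yohai (1995), henceforth MY, compared the Stahel–Donoho estimator (SDE) with its competitors for sparse data, pointing out that $n/p$ often lies between 3 and 6. Their criteria were efficiency at the normal, efficiency at the Cauchy, and the largest median error caused by a fixed cluster of outliers. The SDE did well in the worst case, S estimators did better for distant outliers, and they asked for an estimator with the merits of both. This raises the question of how well *any* estimator can do under these criteria. We answer it for large $p$.

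Let $p\ge2$. A vector $\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf s$, where $\mathbf s$ is spherical and almost surely nonzero, is called elliptical with center $\boldsymbol\mu$ and shape $\boldsymbol\Sigma$. An *$(n,h)$-sample* consists of $n$ points in $\Re^p$, of which $h$, in fixed but unknown positions, are independent and elliptical with a common unknown center and shape. These are the *good* points. The others, the *outliers*, are arbitrary fixed points. By conditioning, they may also be random and independent of the good points. This covers both the simulation design of MY and the contamination model of Huber (1964).

Put $\varphi_0(\mathbf W)=(\operatorname{tr}\mathbf W/p)^p/\det\mathbf W$. The two measures of error used by MY are

$$\ell(\mathbf V)=\log\varphi_0(\boldsymbol\Sigma^{-1/2}\mathbf V\boldsymbol\Sigma^{-1/2}),\qquad \kappa(\mathbf V)=\operatorname{cond}(\boldsymbol\Sigma^{-1/2}\mathbf V\boldsymbol\Sigma^{-1/2}),\tag{2}$$

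where cond is the ratio of the extreme eigenvalues. Both are infinite for singular $\mathbf V$. The median of $\ell(\mathbf V)$ is the median error (ME). For the covariance matrix of $h$ normal points, with $p$ large, the ME is approximately

$$\Lambda(h,p)=-\int_0^p\log(1-t/h)\,dt=p+(h-p)\log(1-p/h).\tag{3}$$

This lies between $p^2/(2h)$ and $p^2/h$.

Zuo and Cui (2005) obtained the asymptotic efficiency of Stahel–Donoho scatter for fixed $p$. For growing $p$, Chen, Gao, and Ren (2018) found the minimax rate under contamination in operator norm. Diakonikolas et al. (2019) obtained dimension-free Frobenius error when $n$ exceeds $p^2$. Ozminkowski, Jiang, and Neykov (2026) gave near-minimax Frobenius rates over star-shaped classes, for contamination below $1/32$. The general theory of Chen, Gao, and Ren (2016) concerns total variation loss, and is informative when the entropy of the model is below $n$. For a minority of good points, Ivkov and Kothari (2022) and Diakonikolas et al. (2023) produce lists of estimates from more than $p^2$ observations.

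These rates all contain unspecified factors, and so they do not determine an efficiency. Several of them allow the outliers to depend on the good points, and some come with polynomial-time algorithms. We offer neither of these features, but we obtain the leading constant. For the error $\ell$, independent outliers turn out to cost essentially as much as missing observations.

Section 2 shows that tuning the weight function cannot prevent the bias of the SDE from growing linearly in $p$. Section 3 gives our main tool, a rule that selects a nearly best matrix among exponentially many by means of a small contaminated sample. Section 4 applies it to arbitrary estimators and then finds the minimax ME of equivariant ones. Section 5 contains conclusions, and the Appendix contains the proofs.

We write $[\cdot]$ for the integer part, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_1$ for the first coordinate vector.

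## 2. BIAS AND THE BEST WEIGHT FUNCTION

MY (sec. 3) sought the weight function with the smallest maximum bias, and solved this problem numerically within four families. They also suggested that point masses are least favorable.

Take the center as known and equal to $\mathbf 0$. Let $F=(1-\varepsilon)\mathcal N_p(\mathbf 0,\mathbf I)+\varepsilon G$ with $0<\varepsilon<\frac12$, and let $\sigma_{\mathbf a}$ be the median of $|\mathbf a'\mathbf x|$ under $F$. The outlyingness and, up to a scalar, the SDE are

$$r(\mathbf x)=\sup_{\|\mathbf a\|=1}|\mathbf a'\mathbf x|/\sigma_{\mathbf a},\qquad \mathbf V_w(F)=E_F\,w(r(\mathbf x))\,\mathbf x\mathbf x',$$

where $\mathbf x=\mathbf 0$ contributes nothing. Let $b_1$ and $b_2$ be the quantiles of $|\mathcal N(0,1)|$ of orders $(1-2\varepsilon)/(2-2\varepsilon)$ and $1/(2-2\varepsilon)$. Put $\gamma=(b_2/b_1)^2$ and $\pi_p=P(\chi^2_{p-1}<b_1^2)$.

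*Theorem 1.* For $w(r)=1/r^2$ and every $G$,

$$\operatorname{cond}\mathbf V_w(F)\le\gamma\Big(1+\frac{\varepsilon p}{1-\varepsilon}\Big).\tag{4}$$

For every $w\ge0$ such that $r^2w(r)$ is bounded, the supremum of $\operatorname{cond}\mathbf V_w(F)$ over point masses $G$ is at least

$$\frac{\gamma}{1+\gamma\pi_p}\cdot\frac{\varepsilon(p-1)}{1-\varepsilon}.\tag{5}$$

For fixed $\varepsilon$, the minimax bias is therefore $\gamma\varepsilon p/(1-\varepsilon)+O(1)$. Up to the $O(1)$ term, the exponent 2 preferred by MY is optimal, and point masses are least favorable for it. When $p=20$ and $\varepsilon=.20$, the bounds are 15.6 and 19.8, and MY report 18.0 for Huber weights.

Under a point mass, $p-1$ eigenvalues of $\mathbf V_w$ coincide. Hence (5) also makes the maximum of $\ell(\mathbf V_w)$ at least of order $p$. We shall see that other ways of choosing the weights in (1) reduce this to a constant.

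## 3. SELECTION BY A CONTAMINATED SAMPLE

### 3.1 The Procedure

We are given a finite list $\mathcal C$ of positive definite matrices, called candidates, and an $(n,h)$-sample used only for validation. Here $n$ may be smaller than $p$. Scale all candidates to have determinant 1.

Fix an integer $q\ge1$, which is the number of answers allowed, and numbers $\eta\in(0,\frac12)$ and $L\ge2$. Ordinary estimation corresponds to $q=1$. The procedure also uses constants $K$ and $\theta$ and a polynomial $Q(x)=\sum_{k=0}^dc_kx^k$ approximating $1/(1+x)$. They depend only on $(q,\eta,L)$ and are specified in the Appendix.

Put $N=[\eta n/q]$. A *test set* is a set $J$ of $2N$ indices. Pair its elements consecutively, in increasing order, and call $\mathbf y_1,\dots,\mathbf y_N$ the differences of the paired points. We compute two statistics from $J$.

The first compares standardized projections. For $\mathbf V,\mathbf U\in\mathcal C$, choose directions $\mathbf a$ and $\mathbf b$ that maximize and minimize the ratio of the quadratic forms of $\mathbf V$ and $\mathbf U$. This choice does not use the sample. Define

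$$\kappa_J(\mathbf V)=\max_{\mathbf U\in\mathcal C}\ \operatorname*{med}_{i\le N}\ \frac{(\mathbf b'\mathbf y_i)^2/\mathbf b'\mathbf V\mathbf b}{(\mathbf a'\mathbf y_i)^2/\mathbf a'\mathbf V\mathbf a},\tag{6}$$

where a ratio with zero denominator is infinite. This is a rough estimate of $\kappa(\mathbf V)$.

The second statistic compares $\ell(\mathbf V)$ with $\ell(\mathbf U)$. Let $\mathbf u_i$ be $\mathbf V^{-1/2}\mathbf y_i$ rescaled to length $\sqrt p$, with $\mathbf u_i=\mathbf 0$ if $\mathbf y_i=\mathbf 0$. Form $d$ consecutive blocks of $[N/d]$ of these vectors, and let $\mathbf B_j$ be the average of $\mathbf u_i\mathbf u_i'-\mathbf I$ over block $j$. Define

$$\mathbf D=\mathbf V^{-1/2}\mathbf U\mathbf V^{-1/2}-\mathbf I,\qquad \tau_J(\mathbf V,\mathbf U)=\sum_{k=0}^dc_k\operatorname{tr}(\mathbf B_1\cdots\mathbf B_k\mathbf D).\tag{7}$$

This estimates a positive multiple of $\operatorname{tr}\boldsymbol\Sigma^{-1}(\mathbf U-\mathbf V)$, which has the sign of $\ell(\mathbf U)-\ell(\mathbf V)$.

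A *witness* is a set $H$ of $\lceil(1/(q+1)+\eta)n\rceil$ indices. Call the pair $(\mathbf V,H)$ *admissible* if $\kappa_J(\mathbf V)\le K^3L^3$ for every test set $J\subseteq H$. Its *score* is the smallest $s\ge0$ such that

$$-\tau_J(\mathbf V,\mathbf U)\le s+\theta\|\mathbf D\|_F^2\tag{8}$$

for all test sets $J\subseteq H$ and all $\mathbf U\in\mathcal C$ with $\kappa_J(\mathbf U)\le KL$. The selection is made as follows.

1. Choose an admissible pair with the smallest score.
2. Discard every pair whose witness shares at least $2N$ indices with the chosen witness, including the chosen pair itself.
3. Repeat with the remaining admissible pairs until none is left, and return the chosen matrices.

Ties are broken by a fixed ordering. If there is no admissible pair, return the first candidate.

Selection by robust pairwise tests is classical (see Birgé 2006 and Chen et al. 2016), and Ashtiani et al. (2020) applied it to candidates generated from subsamples. Products of independent blocks, combined with polynomial approximation, were used for clean data by Kong and Valiant (2017, 2018). The rescaling of the $\mathbf u_i$ is that of Tyler (1987). Lists of estimates were brought into robust statistics by Charikar, Steinhardt, and Valiant (2017).

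### 3.2 An Oracle Inequality

*Theorem 2.* There is a constant $C=C(q,\eta,L)$ with the following property. Assume that

$$h\ge\Big(\frac1{q+1}+\eta\Big)n,\tag{9}$$

that $n\ge C$, $p\le Ln$, and $|\mathcal C|\le e^{Ln}$, and that some candidate has $\kappa\le L$. Then the procedure returns at most $q$ matrices. With probability at least $1-e^{-n}$, one of them satisfies $\kappa(\mathbf V)\le C$ and

$$\ell(\mathbf V)\le(1+\eta)\min\{\ell(\mathbf U):\mathbf U\in\mathcal C,\ \kappa(\mathbf U)\le L\}+C.\tag{10}$$

The point of (10) is that $L$ affects only the additive constant. A small fraction of a sample is thus enough to choose among all subsets of the remainder.

## 4. FINITE-SAMPLE BEHAVIOR

We now split the data at random into a small validation part and a training part, and build the candidates from the training part.

### 4.1 Arbitrary Estimators

*Theorem 3.* Given $(q,\eta,L)$, there are $C,c>0$ with the following property. Assume (9) and $p\le Ln$. Let $\mathbf V_0$ be any positive definite estimator defined on samples of size $[(1-\eta)h]$. Then there is a randomized procedure that returns at most $q$ values $\mathbf V_j$ of $\mathbf V_0$ at subsamples, such that

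$$P\Big(\min_j\ell(\mathbf V_j)>(1+\eta)x+C\Big)\le P_F\big(\ell(\mathbf V_0)>x\ \text{ or }\ \kappa(\mathbf V_0)>L\big)+Ce^{-cn}\tag{11}$$

for all $x\ge0$ and every $(n,h)$-sample whose good points have a common elliptical distribution $F$. On the right side, $\mathbf V_0$ is computed from an uncontaminated sample of $F$.

The estimator $\mathbf V_0$ may use shrinkage, banding, sparsity, or any other prior information. This gives a general reduction for minimax risks.

Let $\mathcal F$ be a class of elliptical distributions, and let $R(n,h)=\inf_{\mathbf V}\sup E\,\ell(\mathbf V)$. The infimum is over all randomized estimators. The supremum is over $(n,h)$-samples whose good points have a common distribution in $\mathcal F$. Then $R_0(h)=R(h,h)$ is the minimax risk without contamination.

*Corollary 1.* Assume that $\operatorname{cond}\boldsymbol\Sigma\le L$ throughout $\mathcal F$, that $p\le Ln$, and that $h\ge(\frac12+\eta)n$. Then

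$$R_0(h)\le R(n,h)\le(1+\eta)R_0\big([(1-\eta)h]\big)+C(\eta,L).\tag{12}$$

Suppose that the clean risk tends to infinity, and that small relative changes in the sample size cause small relative changes in it. Then (12) shows that the contaminated risk is asymptotic to the clean risk with $h$ observations. This holds even for classes whose clean risk is not known.

### 4.2 Equivariant Estimators

We now put no restriction on $\boldsymbol\Sigma$. A randomized procedure is called equivariant if it is affine equivariant for each value of its auxiliary randomness. Let the good points be

$$\mathbf x_i=\boldsymbol\mu+\rho_i\boldsymbol\Sigma^{1/2}\mathbf z_i,\tag{13}$$

where the $\mathbf z_i$ are iid $\mathcal N_p(\mathbf 0,\mathbf I)$ and the unknown scales $\rho_i>0$ are either fixed or iid and independent of the $\mathbf z_i$. The iid case includes the normal, Student, and Cauchy distributions.

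*Theorem 4.* Given $q\ge1$, $\eta\in(0,\frac12)$, and $M\ge1$, there is a constant $C$ such that the following hold whenever $n\ge C$ and $h\ge(1+\eta)p$.

(a) There is a randomized equivariant procedure, not depending on $h$, that returns at most $q$ matrices of the form (1) and has this property. If (9) holds and the $\rho_i$ are fixed with $\max\rho_i\le M\min\rho_i$, then for any outliers, with probability at least $1-\eta$, one of the matrices satisfies

$$\ell(\mathbf V)\le(1+\eta)\Lambda(h,p)+C\qquad\text{and}\qquad\kappa(\mathbf V)\le C.\tag{14}$$

(b) Let $\boldsymbol\mu=\mathbf 0$ and $\boldsymbol\Sigma=\mathbf I$, with any scales $\rho_i$. For every randomized equivariant procedure that returns at most $q$ matrices, there is a $k$ with this property. If all outliers equal $k\mathbf e_1$, then with probability at least $1-\eta$, all of the matrices satisfy

$$\ell(\mathbf V)\ge\Lambda(h,p)-C.\tag{15}$$

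In the limit, the tuning constants and the bound on the scales can be removed. Let $\mathrm{ME}^*$ be the supremum, over the positions and values of the outliers, of the median of $\min_j\ell(\mathbf V_j)$.

*Corollary 2.* There is a randomized equivariant procedure, depending only on $(n,p,q)$ and returning at most $q$ matrices of the form (1), with the following property. Let the $\rho_i$ be iid with any fixed distribution on $(0,\infty)$, and let

$$p^2/n\to\infty,\qquad\liminf h/n>1/(q+1),\qquad\liminf h/p>1.\tag{16}$$

Then $\mathrm{ME}^*/\Lambda(h,p)\to1$. Every equivariant procedure that returns at most $q$ matrices has $\liminf\mathrm{ME}^*/\Lambda(h,p)\ge1$, even if only point masses are allowed.

### 4.3 Discussion

*Remarks.*

1. Take $q=1$. With $h=n$, Corollary 2 says that the estimator is asymptotically as efficient as any equivariant estimator, at both the normal and the Cauchy. With $h<n$, it says that the same estimator has the smallest possible maximum ME. The three criteria of MY therefore do not conflict under (16).

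2. For $p=6$, $n=30$, and 20% contamination, we have $\Lambda=.82$. MY found maximum ME's of 3.95 for their best SDE and 16.3 for the biweight S estimator. This comparison is only indicative, since our constants are far too large to apply at that size.

3. Suppose that the data come from several independent populations. Corollary 2 applies to each population satisfying (16), with the others regarded as outliers. One list of $q$ matrices then estimates the shape of each such population as well as if the labels were known. No separation between the populations is needed.

4. The thresholds on $h$ in (16) cannot be lowered. If $h\le n/(q+1)$, the sample may contain $q+1$ groups of size $h$ with arbitrarily different shapes. If $h<p$ and the outliers coincide, the sample lies in a hyperplane, and every equivariant estimate is singular.

5. The range (16) includes contamination rates above the breakdown bound $[(n-p+1)/2]/n$ of Davies (1987). There is no contradiction, because that bound uses outliers placed with knowledge of the good points.

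6. The additive constants account for the bias that no estimator can avoid under a fixed contamination rate (Chen et al. 2016, thm. 3.2). The condition $p^2/n\to\infty$ makes them negligible.

## 5. CONCLUSIONS

When the dimension is large and $n=o(p^2)$, a fixed fraction of independent outliers need not increase the error $\ell$ beyond the loss of the observations they displace. This holds for equivariant estimation under (13) and (16). In the form (12), it also holds over any class of well-conditioned elliptical distributions with $p=O(n)$. A weighted covariance matrix suffices for the equivariant optimum, but its weights are chosen jointly, rather than through a function of outlyingness.

Our procedures enumerate exponentially many subsets and are not practical. They establish a benchmark against which computable estimators can be measured. We have not treated location, and for the condition number we have shown boundedness but not the optimal constant.

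## APPENDIX: PROOFS OF THE THEOREMS

### Proof of Theorem 1

For any $G$ and unit $\mathbf a$, we have $b_1\le\sigma_{\mathbf a}\le b_2$. Hence $\|\mathbf x\|/b_2\le r(\mathbf x)\le\|\mathbf x\|/b_1$. Under the normal, $E\,\mathbf x\mathbf x'/\|\mathbf x\|^2=\mathbf I/p$. So for $w=1/r^2$, the eigenvalues of $\mathbf V_w$ lie between $(1-\varepsilon)b_1^2/p$ and $b_2^2((1-\varepsilon)/p+\varepsilon)$. This gives (4).

Now let $G$ be concentrated at $k\mathbf e_1$. Then $\sigma_{\mathbf a}=\max(b_1,\min(k|a_1|,b_2))$, as in MY (app. B). Consequently $r(k\mathbf e_1)$ equals $k/b_1$ for $k\le b_1$ and $k/b_2$ for $k\ge b_2$. Also $r(\mathbf x)\ge\|\mathbf x_\perp\|/b_1$, where $\mathbf x_\perp=(x_2,\dots,x_p)'$. By symmetry, $\mathbf V_w=\operatorname{diag}(v_1,v_2,\dots,v_2)$.

Let $M_0$ and $M_1$ be the suprema of $r^2w(r)$ over $0<r<1$ and over $r\ge1$. Put $M_*=\max(b_1^2M_0,b_2^2M_1)$. We may assume $M_*>0$, since otherwise $\mathbf V_w=\mathbf 0$. The point mass alone gives $\sup_kv_1\ge\varepsilon M_*$. On the other hand, for every $k$, with expectations under the normal,

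$$\frac{(p-1)v_2}{1-\varepsilon}=E\,w(r)\|\mathbf x_\perp\|^2\le b_1^2E\,r^2w(r)\le b_1^2(M_1+\pi_pM_0)\le M_*(\gamma^{-1}+\pi_p).$$

Dividing the two bounds proves (5). ∎

### Proof of Theorem 2

*The number of answers.* Among any $q+1$ witnesses, Bonferroni's inequality shows that the sizes of the pairwise intersections add up to at least $(q+1)\eta n$. Some pair thus shares at least $2\eta n/q\ge2N$ indices. Hence at most $q$ witnesses are chosen.

*Reduction.* We may take $\det\boldsymbol\Sigma=1$. The quantities in (2), (6), and (8) are unchanged when the points, the candidates, and the directions are transformed together. We may therefore assume $\boldsymbol\Sigma=\mathbf I$, so that $\ell(\mathbf V)=p\log(\operatorname{tr}\mathbf V/p)$ for every candidate.

Call a test set *good* if it contains only good points. For such a set, the $\mathbf y_i$ are independent, spherical, and nonzero. Both statistics ignore their lengths, so we may treat them as $\mathcal N_p(\mathbf 0,\mathbf I)$.

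There are at most $e^{(2L+1)n}$ triples $(\mathbf V,\mathbf U,J)$. We take $n$ large throughout. Let $\mathbf V^*$ attain the minimum in (10). Three lemmas are needed.

*Lemma 1.* There is a $K=K(q,\eta,L)\ge1$ such that, with probability at least $1-e^{-n}/2$, for all $\mathbf V\in\mathcal C$ and all good $J$,

$$\kappa(\mathbf V)/(KL^2)\le\kappa_J(\mathbf V)\le K\kappa(\mathbf V).\tag{A.1}$$

*Proof.* Take $\mathbf a$ and $\mathbf b$ of unit length. The ratio in (6) is $\xi_i\,\mathbf a'\mathbf V\mathbf a/\mathbf b'\mathbf V\mathbf b$, where $\xi_i=(\mathbf b'\mathbf y_i)^2/(\mathbf a'\mathbf y_i)^2$. Each of $P(\xi_i>K)$ and $P(\xi_i<1/K)$ is at most

$$P(\chi_1^2>K^{1/2})+P(\chi_1^2<K^{-1/2})\le2K^{-1/4}.$$

So $\operatorname{med}\xi_i\notin[1/K,K]$ has probability at most $2^{N+1}(2K^{-1/4})^{N/2}$ for $K\ge16$. Since $N\ge\eta n/(2q)$, a large $K$ makes the sum over all triples at most $e^{-n}/2$.

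Outside these events, the upper bound in (A.1) is immediate. For the lower bound, take $\mathbf U=\mathbf V^*$. Then

$$\frac{\mathbf a'\mathbf V\mathbf a}{\mathbf b'\mathbf V\mathbf b}=\operatorname{cond}(\mathbf U^{-1/2}\mathbf V\mathbf U^{-1/2})\,\frac{\mathbf a'\mathbf U\mathbf a}{\mathbf b'\mathbf U\mathbf b}\ge\frac{\kappa(\mathbf V)}{L^2}.\qquad∎$$

We now fix the remaining constants:

$$K_*=K^4L^5,\qquad A=4K_*^5,\qquad\theta=\eta/(12A).$$

By the Weierstrass theorem, applied to $-1/(1+x)$, there is a polynomial $Q$ of some degree $d\ge1$ with

$$|Q(x)-1/(1+x)|\le\theta|x|\qquad\text{for }1/K_*\le1+x\le K_*.\tag{A.2}$$

For $\mathbf V,\mathbf U\in\mathcal C$, put

$$\boldsymbol\Gamma=p\mathbf V^{-1}/\operatorname{tr}\mathbf V^{-1},\qquad\mathbf B=\boldsymbol\Gamma-\mathbf I,\qquad\tau(\mathbf V,\mathbf U)=\operatorname{tr}(\boldsymbol\Gamma^{-1}\mathbf D).$$

*Lemma 2.* If $\ell(\mathbf V)\le\ell(\mathbf U)$, then $\tau(\mathbf V,\mathbf U)\ge0$. Otherwise $\ell(\mathbf V)-\ell(\mathbf U)\le-\tau(\mathbf V,\mathbf U)$. If $\kappa(\mathbf V)$ and $\kappa(\mathbf U)$ are at most $K_*$, then

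$$\|\mathbf B\|_F^2\le A\,\ell(\mathbf V),\qquad\|\mathbf D\|_F^2\le A\,(\ell(\mathbf V)+\ell(\mathbf U)).\tag{A.3}$$

*Proof.* Let $\alpha=\operatorname{tr}\mathbf V^{-1}/p$. Since the determinants are 1, we have $\alpha\ge1$ and $\operatorname{tr}\mathbf U\ge p$. The first two claims follow from $\log x\le x-1$ and

$$\tau=\alpha(\operatorname{tr}\mathbf U-\operatorname{tr}\mathbf V),\qquad\ell(\mathbf V)-\ell(\mathbf U)=p\log(\operatorname{tr}\mathbf V/\operatorname{tr}\mathbf U).$$

If $\kappa(\mathbf V)\le K_*$, the eigenvalues $\lambda_j$ of $\mathbf V$ lie in $[1/K_*,K_*]$. Using $\log x\ge(x-1)/x$ and then Taylor's formula,

$$K_*\ell(\mathbf V)\ge\operatorname{tr}\mathbf V-p=\sum_j(\lambda_j-1-\log\lambda_j)\ge\|\mathbf V-\mathbf I\|_F^2/(2K_*^2).$$

The same holds for $\mathbf U$. Now (A.3) follows from $\|\mathbf D\|_F\le K_*\|\mathbf U-\mathbf V\|_F$ and

$$\|\mathbf B\|_F\le\|\mathbf V^{-1}-\alpha\mathbf I\|_F\le\|\mathbf V^{-1}-\mathbf I\|_F\le K_*\|\mathbf V-\mathbf I\|_F.\qquad∎$$

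The next lemma uses two published results. Say that a random vector $\mathbf X$ is $\sigma$-concentrated if $P(|f(\mathbf X)-Ef(\mathbf X)|\ge t)\le2e^{-t^2/\sigma^2}$ for all 1-Lipschitz $f$ and all $t>0$.

- Any number of independent uniform vectors on the sphere of radius $\sqrt p$ are jointly $\sigma$-concentrated, with $\sigma$ an absolute constant. This follows from the logarithmic Sobolev inequality on the sphere and its tensorization (Ledoux 2001, chap. 5).

- If $\mathbf X$ is centered and $\sigma$-concentrated, then for every matrix $\mathbf A$,
$$P(|\mathbf X'\mathbf A\mathbf X-E\,\mathbf X'\mathbf A\mathbf X|\ge t)\le2\exp\Big(-c\min\Big(\frac{t^2}{\sigma^4\|\mathbf A\|_F^2},\frac t{\sigma^2\|\mathbf A\|}\Big)\Big),$$
with $c$ an absolute constant (Adamczak 2015, thm. 2.3 of the arXiv version).

*Lemma 3.* There is a $C_0=C_0(q,\eta,L)$ such that, with probability at least $1-e^{-n}/2$, for all good $J$ and all $\mathbf V,\mathbf U\in\mathcal C$ with $\kappa(\mathbf V)\le K_*$,

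$$|\tau_J(\mathbf V,\mathbf U)-\tau(\mathbf V,\mathbf U)|\le\theta\|\mathbf B\|_F^2+\theta\|\mathbf D\|_F^2+C_0.\tag{A.4}$$

*Proof.* Fix such a triple. Constants denoted by $C$ and $c$ depend only on $(q,\eta,L)$.

The eigenvalues of $\boldsymbol\Gamma$ lie in $[1/K_*,K_*]$, and $\operatorname{tr}\boldsymbol\Gamma=p$. Each $\mathbf u_i$ is distributed as $\mathbf u=\sqrt p\,\boldsymbol\xi/\|\boldsymbol\xi\|$, where $\boldsymbol\xi\sim\mathcal N_p(\mathbf 0,\boldsymbol\Gamma)$. It is the image of a uniform vector on the sphere of radius $\sqrt p$ under an odd map with Lipschitz constant at most $2\sqrt{K_*}$. Hence the $\mathbf u_i$ are centered and jointly $C$-concentrated.

Let $\tilde{\mathbf B}=E\,\mathbf u\mathbf u'-\mathbf I=E\,\mathbf B_j$. For a unit vector $\mathbf v$,

$$|\mathbf v'(\tilde{\mathbf B}-\mathbf B)\mathbf v|=\big|E\,(\mathbf v'\mathbf u)^2(1-\|\boldsymbol\xi\|^2/p)\big|\le\big(E(\mathbf v'\mathbf u)^4\big)^{1/2}\,\frac{(2\operatorname{tr}\boldsymbol\Gamma^2)^{1/2}}p\le\frac C{\sqrt p}.$$

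Thus $\|\tilde{\mathbf B}-\mathbf B\|_F\le C$ and $\|\tilde{\mathbf B}\|\le C$. It follows that $\|Q(\tilde{\mathbf B})-Q(\mathbf B)\|_F\le C$. Together with (A.2), this gives

$$|\operatorname{tr}(Q(\tilde{\mathbf B})\mathbf D)-\tau(\mathbf V,\mathbf U)|\le(\theta\|\mathbf B\|_F+C)\|\mathbf D\|_F.\tag{A.5}$$

Let $\mathbf M$ be a matrix independent of block $j$. Apply Adamczak's inequality to the stacked vectors of that block, taking $\mathbf A$ block diagonal with blocks $\mathbf M/[N/d]$. Since $[N/d]\ge cn$,

$$P\big(|\operatorname{tr}((\mathbf B_j-\tilde{\mathbf B})\mathbf M)|>t\|\mathbf M\|_F\big)\le2e^{-cnt},\qquad t\ge1.\tag{A.6}$$

We use (A.6) twice. First take $\mathbf M=\mathbf v\mathbf v'$, with $\mathbf v$ in a $\frac14$-net of the unit sphere having at most $9^p\le9^{Ln}$ points. Outside the exceptional events, $\|\mathbf B_j\|\le C+2t$ for all $j$. Next, for $1\le j\le k\le d$, take

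$$\mathbf M_{jk}=\tilde{\mathbf B}^{k-j}\mathbf D\,\mathbf B_1\cdots\mathbf B_{j-1},$$

which is independent of block $j$. By telescoping,

$$\operatorname{tr}(\mathbf B_1\cdots\mathbf B_k\mathbf D)-\operatorname{tr}(\tilde{\mathbf B}^k\mathbf D)=\sum_{j=1}^k\operatorname{tr}\big((\mathbf B_j-\tilde{\mathbf B})\mathbf M_{jk}\big).$$

Outside the exceptional events, the right side is at most $kt(C+2t)^{k-1}\|\mathbf D\|_F$ in absolute value.

Summed over all triples, the exceptional events have probability at most $2e^{(2L+1)n}(d\,9^{Ln}+d^2)e^{-cnt}$. This is at most $e^{-n}/2$ for a large constant $t$. Combining with (A.5),

$$|\tau_J-\tau|\le\theta\|\mathbf B\|_F\|\mathbf D\|_F+C\|\mathbf D\|_F,$$

which implies (A.4) with $C_0=C^2/(2\theta)$. ∎

*Completion of the proof.* Assume that (A.1) and (A.4) hold. By (9), there is a witness $H^\circ$ consisting of good points. Let $\mathbf V^\circ$ minimize $\ell$ among the candidates with $\kappa\le K^2L^3$. Then $\ell(\mathbf V^\circ)\le\ell(\mathbf V^*)$, and $(\mathbf V^\circ,H^\circ)$ is admissible by (A.1).

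Suppose that $J\subseteq H^\circ$ and $\kappa_J(\mathbf U)\le KL$. Then (A.1) gives $\kappa(\mathbf U)\le K^2L^3$, so $\ell(\mathbf V^\circ)\le\ell(\mathbf U)$ and $\tau(\mathbf V^\circ,\mathbf U)\ge0$. By (A.3) and (A.4), the score of $(\mathbf V^\circ,H^\circ)$ is therefore at most

$$s^*=\theta A\,\ell(\mathbf V^*)+C_0.$$

At some step this pair is discarded. Let $(\mathbf V,H)$ be the pair chosen at that step. Its score is at most $s^*$, and $H\cap H^\circ$ contains a test set $J$, which is good. Admissibility and (A.1) give $\kappa(\mathbf V)\le K_*$. Also $\kappa_J(\mathbf V^*)\le KL$, so (8) applies with $\mathbf U=\mathbf V^*$. Lemma 2 and (A.4) now yield

$$\ell(\mathbf V)-\ell(\mathbf V^*)\le s^*+2\theta\|\mathbf D\|_F^2+\theta\|\mathbf B\|_F^2+C_0\le3\theta A\,\big(\ell(\mathbf V)+\ell(\mathbf V^*)\big)+2C_0.$$

Since $3\theta A=\eta/4$ and $(1+\eta/4)/(1-\eta/4)\le1+\eta$, this proves (10). ∎

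### Proof of Theorem 3

Given $\delta\in(0,\frac12)$, choose $\nu=[\delta n]$ validation indices uniformly at random. Let $h_{\rm val}$ be the number of good points among them. By (9) and the inequality of Hoeffding (1963) for sampling without replacement,

$$\Big(\frac1{q+1}+\frac\eta3\Big)\nu\le h_{\rm val}\le2\delta h\tag{A.7}$$

except with probability $Ce^{-cn}$, where the constants depend on $(q,\eta,\delta)$.

Take $\delta=\eta/2$ and $h_0=[(1-\eta)h]$. Let $\mathcal C$ consist of the values of $\mathbf V_0$ at all training subsets of size $h_0$, so that $|\mathcal C|\le2^n$. If $\mathbf V_0$ is randomized, condition on its randomness.

Order the good points by index, with those in the training part first, and let $\mathbf X^\circ$ be the first $h_0$ of them. Then $\mathbf X^\circ$ is an iid sample of $F$, and $\mathbf V_0(\mathbf X^\circ)\in\mathcal C$ whenever (A.7) holds.

Conditionally on the split and the training part, $\mathcal C$ is fixed and the good validation points retain their distribution. This is where the independence of the outliers is used. Apply Theorem 2 to the validation part, with $\eta/3$ in place of $\eta$ and $2L/\delta$ in place of $L$. Outside an event of probability $Ce^{-cn}$, we find that $\kappa(\mathbf V_0(\mathbf X^\circ))\le L$ implies

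$$\min_j\ell(\mathbf V_j)\le(1+\eta)\,\ell(\mathbf V_0(\mathbf X^\circ))+C.$$

This gives (11) for large $n$. For bounded $n$, return any candidate and increase $C$. ∎

### Proof of Corollary 1

Placing all outliers at the origin, whatever $F$ may be, proves the left inequality.

For the right one, we first show that any positive definite estimate $\mathbf V$ can be replaced by one with $\operatorname{cond}\le L$ without increasing $\ell$. Let $\hat{\boldsymbol\Omega}$ minimize $\operatorname{tr}(\boldsymbol\Omega\mathbf V)-\log\det\boldsymbol\Omega$ over the convex cone of positive definite matrices with $\operatorname{cond}\boldsymbol\Omega\le L$. Put $\tilde{\mathbf V}=\hat{\boldsymbol\Omega}^{-1}$. The first-order conditions give

$$\operatorname{tr}(\hat{\boldsymbol\Omega}\mathbf V)=p,\qquad\operatorname{tr}(\boldsymbol\Omega\tilde{\mathbf V})\le\operatorname{tr}(\boldsymbol\Omega\mathbf V)\quad\text{for all }\boldsymbol\Omega\text{ in the cone}.$$

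The first relation implies $\det\mathbf V\le\det\tilde{\mathbf V}$, and the second applies to $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. Hence $\ell(\tilde{\mathbf V})\le\ell(\mathbf V)$ throughout $\mathcal F$.

Apply this to an estimator whose maximum risk is within 1 of $R_0(h_0)$. All values of the modified estimator have $\kappa\le L^2$, and so $\ell\le2p\log L$. Use Theorem 3 with $q=1$ and $L^2$ in place of $L$, and integrate (11) over $0\le x\le2p\log L$. Since $pe^{-cn}$ is bounded, (12) follows. ∎

### Proof of Theorem 4

We begin with a standard fact about Wishart matrices.

*Lemma 4.* Let $m\mathbf W$ be Wishart with $m\ge(1+\eta/2)p$ degrees of freedom and scale matrix $\mathbf I$. Then

$$\operatorname{tr}\mathbf W-p,\qquad\sum_j\log W_{jj},\qquad\log\det\mathbf W+\Lambda(m,p)$$

have second moments bounded by a constant depending only on $\eta$.

*Proof.* The $mW_{jj}$ are independent $\chi^2_m$ variables. Also $\det(m\mathbf W)$ is a product of independent $\chi^2_{m-j}$ variables, $0\le j<p$ (Muirhead 1982, sec. 3.2). The variable $\log\chi_s^2$ has mean in $[\log s-2/s,\log s]$ and variance at most $6/s$. Finally, $-\sum_{j<p}\log(1-j/m)$ differs from $\Lambda(m,p)$ by at most $-\log(1-p/m)$. The claim follows because $p/(m-p)\le2/\eta$. ∎

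*Part (a).* Let $\delta\le\eta/12$ be chosen below, and split the sample as in (A.7). Let $\mathcal C$ consist of all nonsingular matrices (1) with zero weights on the validation part and training weights in

$$\{0\}\cup\{(1+\delta)^j:0\le j\le j_0\},\qquad j_0=\lceil2\log M/\log(1+\delta)\rceil.$$

Thus $|\mathcal C|\le(j_0+2)^n$.

Run the selection in the affine coordinates that send the first $p+1$ affinely independent training points to the origin and the coordinate vectors. The chosen weights are then affine invariant. We return the matrices (1) with these weights, so the procedure is equivariant. If the training part lies in a hyperplane, return the sample covariance matrix.

It remains to exhibit a good candidate. We may assume $\boldsymbol\mu=\mathbf 0$, $\boldsymbol\Sigma=\mathbf I$, and $1/M\le\rho_i\le1$. Let $m+1$ be the number of good training points. On the event (A.7), for large $n$,

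$$h>m\ge(1-3\delta)h\ge(1+\eta/2)p.$$

Give the outliers weight zero, and give the good training points weights with $w_i\rho_i^2\in[1,1+\delta]$. The resulting candidate is proportional to

$$\mathbf Z'\boldsymbol\Delta(\mathbf I-\mathbf v\mathbf v')\boldsymbol\Delta\mathbf Z,$$

where $\mathbf Z$ has rows $\mathbf z_i'$, $\boldsymbol\Delta=\operatorname{diag}(\rho_i\sqrt{w_i})$, and $\mathbf v$ is the unit vector proportional to $(\sqrt{w_i})$. The matrix between $\mathbf Z'$ and $\mathbf Z$ has $m$ nonzero eigenvalues, all in $[1,1+\delta]$. The candidate is therefore proportional to

$$\mathbf S=\frac1m\sum_{j=1}^m\beta_j\mathbf g_j\mathbf g_j',$$

where the $\mathbf g_j$ are iid standard normal vectors, $\sum\beta_j=m$, and $|\beta_j-1|\le\delta$. Let $\mathbf W=m^{-1}\sum\mathbf g_j\mathbf g_j'$. In what follows, $C_\eta$ denotes constants depending on $\eta$ but not on $\delta$.

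The square roots of the eigenvalues of $\mathbf W$ lie within $\sqrt{p/m}+t$ of 1, except with probability $2e^{-mt^2/2}$ (Davidson and Szarek 2001, thm. II.13). Also $(1-\delta)\mathbf W\le\mathbf S\le(1+\delta)\mathbf W$ as quadratic forms. Hence $\|\mathbf S^{-1}\|\le C_\eta$ and $\kappa(\mathbf S)\le C_\eta$, except with exponentially small probability.

The function $f(\mathbf S)=\operatorname{tr}\mathbf S-p-\log\det\mathbf S$ is convex and is at least $\ell(\mathbf S)$. Its gradient is $\mathbf I-\mathbf S^{-1}$. Thus

$$\ell(\mathbf S)\le f(\mathbf W)+\|\mathbf S^{-1}\|\,\|\mathbf S-\mathbf I\|_F\,\|\mathbf S-\mathbf W\|_F.$$

Since $E\|\mathbf g_j\mathbf g_j'-\mathbf I\|_F^2=p^2+p$, we have

$$E\|\mathbf S-\mathbf I\|_F^2\le4p^2/m,\qquad E\|\mathbf S-\mathbf W\|_F^2\le2\delta^2p^2/m.$$

By the Cauchy–Schwarz and Markov inequalities and Lemma 4, with probability at least $1-\eta/2$,

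$$\ell(\mathbf S)\le\Lambda(m,p)+C_\eta\delta p^2/m+C_\eta.$$

From (3),

$$0\le\Lambda(m,p)-\Lambda(h,p)\le\int_0^p\frac{t/m-t/h}{1-p/m}\,dt\le C_\eta\delta p^2/m,\tag{A.8}$$

and $p^2/m\le4\Lambda(h,p)$. Choosing $\delta$ small enough thus gives $\ell(\mathbf S)\le(1+\eta/3)\Lambda(h,p)+C_\eta$.

Now apply Theorem 2 conditionally on the split and the training part, with $\eta/3$ in place of $\eta$ and a sufficiently large $L=L(\eta,\delta,M)$. Since $(1+\eta/3)^2\le1+\eta$, we obtain (14). For large $n$, the exceptional probabilities add up to at most $\eta$.

*Part (b).* We use the invariance argument of James and Stein (1961). Suppose first that $h<n$. Put all outliers at an independent point $\mathbf z_0\sim\mathcal N_p(\mathbf 0,\mathbf I)$, and set $\rho_0=1$. Condition on the scales and on the auxiliary randomness. Each returned matrix is then an equivariant function $\mathbf V(\mathbf X)$ of the $(h+1)\times p$ matrix $\mathbf X=\mathbf R\mathbf Z$, where $\mathbf R=\operatorname{diag}(\rho_i)$ and $\mathbf Z$ is standard normal.

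Let $\mathbf P$ be the orthogonal projection onto the complement of $\mathbf R^{-1}\mathbf 1$. The rows of $\mathbf X$ and of $\mathbf R\mathbf P\mathbf Z$ differ by a common translation. Write $\mathbf P\mathbf Z=\mathbf O\mathbf W^{1/2}$, where $\mathbf W=\mathbf Z'\mathbf P\mathbf Z/h$. Then $h\mathbf W$ is Wishart with $h$ degrees of freedom, and it is independent of $\mathbf O$. By equivariance,

$$\mathbf V(\mathbf X)=\mathbf W^{1/2}\,\mathbf T\,\mathbf W^{1/2},\qquad\mathbf T=\mathbf V(\mathbf R\mathbf O).$$

Condition on $\mathbf T$. If it is singular, then $\ell=\infty$. Otherwise, the orthogonal invariance of $\mathbf W$ lets us take $\mathbf T=\operatorname{diag}(t_j)$. The arithmetic-geometric mean inequality gives

$$\ell(\mathbf V)=\log\frac{(\sum_jt_jW_{jj}/p)^p}{\det\mathbf W\prod_jt_j}\ge\sum_j\log W_{jj}-\log\det\mathbf W.$$

By Lemma 4, the right side is at least $\Lambda(h,p)-C$ with probability at least $1-\eta/q$.

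Take a union bound over the returned matrices, and remove the conditioning. By Fubini's theorem, (15) holds with probability at least $1-\eta$ for some fixed value of $\mathbf z_0$. By orthogonal equivariance, this value may be taken as $k\mathbf e_1$.

If $h=n$, omit $\mathbf z_0$. The same argument applies with $h-1$ degrees of freedom, and $\Lambda(h-1,p)\ge\Lambda(h,p)$. ∎

### Proof of Corollary 2

For integers $s\ge3$, let $C_s\ge1$ be the constant of Theorem 4 for $\eta=1/s$ and $M=s$. Use the procedure of part (a) with the largest $s$ such that $sC_s\le p^2/n$. If there is no such $s$, return the sample covariance matrix. Under (16), we have $s\to\infty$ and, eventually, $n\ge C_s$ and $C_s\le2\Lambda(h,p)/s$.

Let $h'$ be the number of good points with $s^{-1/2}\le\rho_i\le s^{1/2}$. Then $h'/h\to1$ in probability. As in (A.8), $\Lambda(h',p)/\Lambda(h,p)\to1$ in probability.

Condition on the scales, and count the remaining good points as outliers. With probability tending to 1, the hypotheses of part (a) hold with $h'$ in place of $h$. Hence $\limsup\mathrm{ME}^*/\Lambda(h,p)\le1$. The lower bound follows from part (b) with a fixed small $\eta$, because $\Lambda(h,p)\to\infty$. ∎
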